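\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\tr}{\operatorname{trace}}

\begin{document}
\title{A Short Proof of the Robustness Bounds\\ for Consensus Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a consensus network given by a primitive row stochastic matrix on $n\ge2$ nodes. Sarkar, Roozbehani and Dahleh bounded the trace and the spectral norm of the gramian $P$ of its projected dynamics in terms of its convergence time $t$. We give a short proof of their theorem, with explicit constants, in which each bound comes from inserting a zero-sum test vector into one identity. Our lower bound has $t-1$ where theirs has a quantity of order $t$. The two agree for $t\ge2$, and we show that the original form can fail for $t=1$. A few more lines give $t\le\|P\|_2\ln(60n)$, where the logarithm cannot be removed in general.
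\end{abstract}

\section{Introduction}
The aim of this paper is to give a simple proof that the robustness of a consensus network and its convergence time control each other. Robustness is measured here by the gramian $P$ of the network after the consensus direction has been projected out. For every primitive row stochastic matrix, Sarkar, Roozbehani and Dahleh \cite[Theorem~2]{srd} bound $\tr(P)$ from above, and $\|P\|_2$ from both sides, in terms of the convergence time $t$.

Gramians of stable networks are studied as robustness measures in \cite{anr}. For noisy consensus, \cite{jo13} relates the steady state disagreement to coefficients of ergodicity. In \cite{jo}, a weighted version of it is expressed through hitting times when the network is reversible. The work in \cite{ys} bounds a related quadratic cost for nonreversible networks by effective resistances. Convergence times are treated at length in \cite{lpw}, and relaxation times of nonreversible processes are described by singular value gaps in \cite{chatterjee,el}.

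The only earlier proof of the theorem that we know is the one in \cite{srd}. It rests on three preliminary results: stability of the projected network, derived from the geometric convergence theorem (Proposition~2 there); independence of the convergence time from the threshold (Proposition~3); and a transfer between the original and the projected distance to consensus (Theorem~1). The three bounds are then obtained by separate calculations, with auxiliary convergence times at two thresholds.

In this work we let the transposed network act on vectors whose entries sum to zero. On these vectors the original and the projected network coincide, so there is nothing to transfer and no threshold to change. Stability is a by-product. Both upper bounds become instances of the single inequality \eqref{eq:peak}, and the lower bound is read off from the slowest node. The complete argument is Proposition~\ref{prop:zero} together with Section~\ref{sec:proof}. It quotes only the Perron--Frobenius theorem and the series solution of a Lyapunov equation.

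The individual tools are known. Contraction on zero-sum vectors goes back to Dobrushin \cite{dobrushin}. Inequality \eqref{eq:peak} is a form of the rule that peak-to-peak gain is the $\ell_1$ norm of the impulse response \cite{ddb}. Geometric decay over blocks of time, the comparison of $\ell_1$ with $\ell_2$ in the lower bound, and the use of stationarity to produce $\pi_{\max}/\pi_{\min}$ all appear in \cite{srd}. Our contribution is the shorter route through them, and the sharper estimate in Theorem~\ref{thm:log}.

Sections~\ref{sec:not} and~\ref{sec:pre} fix the notation and the model. Section~\ref{sec:main} derives the identity and states the bounds. Section~\ref{sec:ex} tests them on examples, and Section~\ref{sec:con} concludes. The two theorems are proved in the appendix.

\section{Mathematical Notation}\label{sec:not}
\textbf{Vectors:} We write $e_i$ for the $i$th standard basis vector, $\one$ for the vector of ones, and $\Z=\{u\in\mathbb{R}^n:\one^Tu=0\}$ for the space of zero-sum vectors. Absolute values of vectors and inequalities between vectors are entrywise.

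\textbf{Matrices:} The orthogonal projection onto $\Z$ is $Q=I-\one\one^T/n$. The spectral norm of $M$ is $\|M\|_2$, and its largest absolute row sum is $\|M\|_\infty$. The triangle inequality gives
\begin{equation}\label{eq:dual}
\|M^Tu\|_1\le\|M\|_\infty\|u\|_1 .
\end{equation}
We call $M$ stable if $M^k\to0$.

\section{Preliminaries}\label{sec:pre}
The network evolves by $x(k+1)=Ax(k)$. The following is in force throughout.

\begin{assumption}\label{as}
$A$ is a primitive row stochastic $n\times n$ matrix, with $n\ge2$.
\end{assumption}

\begin{proposition}[Perron--Frobenius]
There is a probability vector $\pi$ with positive entries such that $A^T\pi=\pi$ and $A^k\to\one\pi^T$.
\end{proposition}

\begin{definition}
The convergence time of $A$ is
\[
t=\min\{k\ge0:\ \|A^k-\one\pi^T\|_\infty<1/2\}.
\]
\end{definition}
It is finite by the proposition, and $t\ge1$ because $\|I-\one\pi^T\|_\infty=2(1-\pi_{\min})\ge1$.

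\begin{definition}
The gramian of the projected network $QA$ is the solution $P$ of $P=(QA)P(QA)^T+I$. We put $G=P-I$.
\end{definition}
We shall see that $QA$ is stable. The solution is then unique, and
\begin{equation}\label{eq:series}
G=\sum_{k\ge1}(QA)^k\big((QA)^T\big)^k .
\end{equation}

\begin{definition}
The two parameters in the bounds are
\[
V=\max_{i,j}\big|[QA]_{ij}\big|,\qquad \kappa=\pi_{\max}/\pi_{\min}.
\]
\end{definition}
In \cite{srd}, the quantities $t$, $P$ and $V$ are denoted by $t_A(1/2)$, $P(QA)$ and $\mathrm{Var}_0(A)$.

\section{Robustness from Convergence Time}\label{sec:main}
We first express the gramian through trajectories of zero-sum vectors, and then state the bounds that follow.

\subsection{Dynamics of Zero-Sum Vectors}
For $u\in\Z$ write $u(k)=(A^T)^ku$.

\begin{proposition}\label{prop:zero}
For $u\in\Z$, the norm $\|u(k)\|_1$ is nonincreasing in $k$, and
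\begin{equation}\label{eq:sum}
\sum_{k\ge0}\|u(k)\|_1\le2t\,\|u\|_1 .
\end{equation}
The matrix $QA$ is stable, $G$ is positive semidefinite with $G\one=0$, and
\begin{equation}\label{eq:id}
u^TGv=\sum_{k\ge1}u(k)^Tv(k)\qquad(u,v\in\Z).
\end{equation}
\end{proposition}

\begin{proof}
Since $A\one=\one$, every $u(k)$ lies in $\Z$. Hence
\begin{equation}\label{eq:step}
\begin{aligned}
u(k+1)&=A^Tu(k)=(QA)^Tu(k),\\
u(k+t)&=(A^t-\one\pi^T)^Tu(k).
\end{aligned}
\end{equation}
By \eqref{eq:dual}, $\|u(k)\|_1$ never increases and is at least halved every $t$ steps, which gives \eqref{eq:sum}. So the powers of $(QA)^T$ tend to zero on $\Z$. As $(QA)^T\one=0$, the matrix $QA$ is stable. The claims about $G$ now follow from \eqref{eq:series} and \eqref{eq:step}.
\end{proof}

\subsection{Bounds on the Gramian}
\begin{theorem}\label{thm:main}
Under Assumption~\ref{as},
\begin{gather*}
\frac1n\tr(P)\le1+8Vt,\\
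1+\frac{t-1}{8n}\le\|P\|_2\le1+4\kappa t .
\end{gather*}
\end{theorem}
The proof is given in Section~\ref{sec:proof}.

\begin{remark}\label{rem}
For a sequence of networks with $t=\Theta(p(n))$, these are the bounds of \cite[Theorem~2]{srd}. The lower bound is written there as $1+\Theta(p(n))/n$, and ours gives $1+t/(16n)$ whenever $t\ge2$. For $t=1$ the printed form is false in general (Section~\ref{sec:one}), so some correction is unavoidable. It does hold for $t=1$ if $\|QA\|_\infty$ is bounded away from zero, since the first term of \eqref{eq:series} gives $\max_iG_{ii}\ge\|QA\|_\infty^2/n$.
\end{remark}

The lower bound says that $t=O(n\|P\|_2)$. The same test vector shows that the factor $n$ can be replaced by a logarithm.

\begin{theorem}\label{thm:log}
Under Assumption~\ref{as}, $t\le\|P\|_2\ln(60n)$.
\end{theorem}
The proof is in Section~\ref{sec:logproof}, and Theorem~\ref{thm:main} does not depend on it. In particular, the factor $n$ is not tight, contrary to the suggestion in \cite[Section~V]{srd}. If $A$ is symmetric, then $\|P\|_2=1/(1-\mu^2)$, where $\mu$ is the second largest modulus of an eigenvalue of $A$. In that case Theorem~\ref{thm:log} is, up to constants, the usual bound on mixing time by relaxation time \cite[Chapter~12]{lpw}.

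\section{Examples}\label{sec:ex}
\subsection{Tightness of the Upper Bounds}
Take $A=\alpha I+(1-\alpha)\one\one^T/n$ with $0<\alpha<1$, a family also used in \cite{srd}. Here $QA=\alpha Q$, $\kappa=1$, $V=\alpha(1-1/n)$, and
\[
G=\frac{\alpha^2}{1-\alpha^2}\,Q,\qquad
\|A^k-\one\pi^T\|_\infty=2\alpha^k\Big(1-\frac1n\Big).
\]
For $\alpha\ge1/2$, each of $t$, $\|G\|_2$ and $\tr(G)/n$ is within absolute constant factors of $1/(1-\alpha)$, and $V\ge1/4$. Both upper bounds are therefore attained up to constants.

\subsection{Convergence in One Step}\label{sec:one}
In the same family let $\alpha=1/n$ and $n\ge3$. The rows of $A$ are distinct, as \cite{srd} requires, and $t=1$. However, $\|P\|_2=1+1/(n^2-1)$. Thus no bound $\|P\|_2\ge1+ct/n$ with a constant $c>0$ holds for all networks.

\subsection{Tightness of the Logarithm}
There are constants $d\ge3$ and $\mu<1$, and arbitrarily large $d$-regular graphs, whose random walk matrices $A$ satisfy $\|QA\|_2\le\mu$. These are expanders; see \cite{hlw}. By \eqref{eq:series}, $\|P\|_2\le1/(1-\mu^2)$. A row of $A^k$ has at most $d^k$ nonzero entries, so $\|A^k-\one\pi^T\|_\infty\ge1-d^k/n$. Hence $t>\log_d(n/2)$, and Theorem~\ref{thm:log} is sharp up to a constant on this family.

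\section{Conclusions}\label{sec:con}
For primitive row stochastic networks, the bounds of \cite{srd}, corrected at $t=1$, follow from one geometric series and three choices of test vector. Together with Theorem~\ref{thm:log} they give
\[
\frac{\|P\|_2-1}{4\kappa}\le t\le\|P\|_2\ln(60n).
\]
When $\kappa$ is bounded, the gramian therefore determines the convergence time up to a factor $O(\log n)$, with no assumption of reversibility.

\section{Appendix}
\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Since $G$ is positive semidefinite, $\|P\|_2=1+\|G\|_2$. Since $G\one=0$, we have $QG=GQ=G$. Put $u=Qe_i$ in \eqref{eq:id}. As $\|Qe_i\|_1\le2$, the bound \eqref{eq:sum} gives
\begin{equation}\label{eq:peak}
\|Gv\|_\infty\le4t\,\sup_{k\ge1}\|v(k)\|_\infty\qquad(v\in\Z).
\end{equation}

\emph{Trace.} Take $v=Qe_i$. By \eqref{eq:step}, $v(k)=(QA)^Tv(k-1)$, so $\|v(k)\|_\infty\le V\|v(k-1)\|_1\le2V$ for $k\ge1$. Then \eqref{eq:peak} gives $G_{ii}=[Gv]_i\le8Vt$ for every $i$.

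\emph{Norm, from above.} Take an eigenvector $v\in\Z$ of $G$ with eigenvalue $\|G\|_2$ and $\|v\|_\infty=1$. Then $|v|\le\pi/\pi_{\min}$. Since $A^T$ is nonnegative and fixes $\pi$, also $|v(k)|\le\pi/\pi_{\min}$ for all $k$. Then \eqref{eq:peak} gives $\|G\|_2=\|Gv\|_\infty\le4\kappa t$.

\emph{Norm, from below.} Some row $i$ of $A^{t-1}-\one\pi^T$ has $\ell_1$ norm at least $1/2$. This row is $u(t-1)^T$ for $u=e_i-\pi\in\Z$. By monotonicity and Cauchy--Schwarz,
\begin{equation}\label{eq:slow}
\|u(k)\|_2^2\ge\frac{\|u(k)\|_1^2}{n}\ge\frac1{4n}\qquad(0\le k<t).
\end{equation}
Also $\|u\|_2^2\le1+\|\pi\|_2^2\le2$. So \eqref{eq:id} gives $2\|G\|_2\ge u^TGu\ge(t-1)/(4n)$. \qed

\subsection{Proof of Theorem~\ref{thm:log}}\label{sec:logproof}
We combine \eqref{eq:slow} with the standard Lyapunov estimate for the remaining energy of a trajectory (compare \cite{datko}). Keep $u=e_i-\pi$, and put $\lambda=\|P\|_2\ge1$ and $E_k=\sum_{j\ge k}\|u(j)\|_2^2$. By \eqref{eq:id},
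\[
E_k=u(k)^TPu(k)\le\lambda\|u(k)\|_2^2=\lambda(E_k-E_{k+1}).
\]
Thus $E_{k+1}\le(1-1/\lambda)E_k$ and $E_0\le2\lambda$. With \eqref{eq:slow} this yields
\[
\frac{t-k}{4n}\le E_k\le2\lambda e^{-k/\lambda}\qquad(0\le k\le t).
\]
If $t\le\lambda$ there is nothing to prove. Otherwise take $k=t-\lceil\lambda\rceil$ to get $k\le\lambda\ln(8n)$. Since $\lceil\lambda\rceil\le2\lambda$ and $8e^2<60$, we conclude that $t\le\lambda\ln(60n)$. \qed

\end{document}
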